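# How Much Memory Is a Second Look at the Data Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms often read their data several times, yet even for a test between two known distributions it has been unclear how much memory the extra passes save. We study tests that read $n$ samples $k$ times in the same order while keeping one of $w$ states. For every pair of distributions, we show that a single divergence evaluated at $w^k$ decides whether such a test can succeed, up to a universal constant factor in the number of samples and a factor $n^{o(1)}$ in the number of states. Thus $k$ passes with $s$ bits are worth one pass with $ks$ bits, and the exchange works in both directions. In particular, we determine the memory needed for the multi-pass coin problem, including its leading constant. For bias $n^{-c}$ with $1/3<c<1/2$ and $k=o(\log n/\log\log n)$ passes, it is $(3c-1+o(1))(\log_2 n)/k$ bits.

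## 1 Introduction

A learner with little memory cannot retain its samples, and this can force it to use many more of them. A natural remedy is to read the same samples again. For general streaming tasks this can be very powerful. If the end of a stream points to one of the earlier $n$ bits, retrieving that bit takes $O(\log n)$ bits of memory with two passes and $\Omega(n)$ bits with one. It is therefore not evident what a second pass is worth in a statistical task.

We consider the most basic such task: deciding which of two known distributions generated $n$ independent samples. Its best-studied case is the *coin problem*, in which the samples are signs with mean $+\epsilon$ or $-\epsilon$. For one pass, the number of bits needed is known up to a constant factor, with a transition at $\epsilon=n^{-1/3}$ [5]. For $k$ passes, computing the majority of $n$ fair signs, which corresponds to $\epsilon\approx n^{-1/2}$, takes $\Omega((\log n)/k)$ bits [3]. A constant factor in bits is a polynomial factor in states, so these results do not identify the rate at which passes can be exchanged for memory. They also do not cover general distributions.

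We determine this rate. Our main contributions are the following.

1. *We prove a multi-pass lower bound for every pair of distributions (Section 4).* It rests on an inequality for events recognized by a small machine, whose dependence on the probability of the event is only logarithmic.
2. *We construct tests that match the bound (Section 5).* They amplify weak samples and then divide a single counter among the passes.
3. *We show that, to leading order, only the product of passes and bits matters (Section 6).*
4. *We obtain the exact leading constant for coins, Gaussians, a heavy-tailed family and majority (Section 7).* For example, majority with two passes takes $n^{1/4}$ states, up to a logarithmic factor.

## 2 Related Work

Hypothesis testing with finite memory goes back to Cover [8], who allowed the update rule to change with time, and to Hellman and Cover [13], who did not. The first model also describes detection by a chain of agents [11, 19]. The second is surveyed in [1] and has recently been extended to adversarial samples [15]. Working memory in streaming mean estimation is studied in [20].

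Repeated access to the data has mostly been studied in high-dimensional problems. The memory lower bound for learning parities [17] has been extended to two passes [12] and to any constant number of passes [14]. Communication arguments give multi-pass bounds for detecting correlations [9]. These results concern memory that grows polynomially with the dimension. In our problem $O(\log n)$ bits are always enough, and the question is the constant in front of the logarithm.

The work closest to ours is on the coin problem. Bounds for very small memory appear in [6, 7, 18]. Braverman, Garg and Woodruff [4] proved an $\Omega(\log n)$-bit bound for majority in one pass. Braverman, Garg and Zamir [5] showed that, for one pass and bias $n^{-c}$, $O(\log n)$ states suffice when $c<1/3$ and $n^{\Omega(1)}$ are needed when $c>1/3$. Braverman, Garg, Li, Wang, Woodruff and Zhang [3] developed a multi-pass information measure and obtained the $\Omega((\log n)/k)$ bound for majority.

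Our proofs are self-contained, but they use four earlier ideas. Fixing the states between passes is a standard device for branching programs; see [2]. Combining the spread between two independent copies with a quadratic bound comes from the analysis of the overhang problem [16]. Recursive amplification without a memory stack is due to [5]. Locating a number from its residues in small space appears in [10].

## 3 Problem Formulation

**Samples and hypotheses.** Let $P$ and $Q$ be known distributions on a measurable space $\mathcal X$. The samples $X_1,\dots,X_n$ are i.i.d. from $P$ or i.i.d. from $Q$. Logarithms are natural, and implied constants are universal unless stated otherwise.

**Multi-pass tests.** An $(n,w,k)$-test has states $\{1,\dots,w\}$, where $w\ge2$, and measurable update rules $u_{j,t}$ for each pass $j\le k$ and time $t\le n$. Its state evolves as
$$
S_{1,0}=1,\qquad S_{j,t}=u_{j,t}(S_{j,t-1},X_t),\qquad S_{j+1,0}=S_{j,n}.
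$$
The decision $D\in\{0,1\}$ is a function of $S_{k,n}$. As usual for the coin problem, the clock $(j,t)$ is not charged to the memory. The test *succeeds* if
$$
Q^n(D=1)-P^n(D=1)\ge 1/3,
$$
that is, if its error under the uniform prior is at most $1/3$. We write $w^*(n,k)$ for the least $w$ at which success is possible.

**Randomization.** The rules may depend on a random seed that is independent of the data and freely available in every pass. By averaging, some value of the seed does at least as well as the randomized test. We may therefore prove lower bounds for deterministic tests and use seeds in our constructions.

**Memory-limited divergence.** Let $\mu=(P+Q)/2$ and define $r:\mathcal X\to[-1,1]$ by
$$
dQ=(1+r)\,d\mu,\qquad dP=(1-r)\,d\mu .
$$
Then $\mathbb E_\mu r=0$, and $|r(x)|$ measures the strength of the evidence in $x$. For $W>0$, define
$$
J(W):=\mathbb E_\mu\big[r^2\min\{1,W|r|\}\big]. \tag{1}
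$$
The function $J$ is non-decreasing. Its limit $\mathbb E_\mu r^2$ is within a constant factor of the squared Hellinger distance, which governs testing with unlimited memory. At finite $W$, evidence weaker than $1/W$ is discounted.

## 4 Drift Analysis of Multi-pass Tests

We first bound how far an event recognized in one pass can shift a sum of independent variables (Sec. 4.1). We then apply this bound to the states that a test carries between passes (Sec. 4.2). All proofs are in Appendix C.

### 4.1 Small machines create little drift

An event is *recognized with $W$ states* if it is the event that some deterministic one-pass machine with $W$ states ends in a prescribed set of states.

**Lemma 1 (Conditional drift).** *Let $X_1,\dots,X_n$ be i.i.d. with law $\nu$. Let $\mathcal E$ be recognized with $W$ states and have probability $e^{-L}>0$. For every bounded measurable $\phi$,*
$$
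\Big|\,\mathbb E\Big[\sum_{t=1}^n\big(\phi(X_t)-\mathbb E_\nu\phi\big)\,\Big|\,\mathcal E\Big]\Big|
\le 2\,(nWL^2)^{1/3}\|\phi\|_{L^3(\nu)}+4L\|\phi\|_\infty .
$$

For an arbitrary event and $|\phi|\le1$, the drift can be of order $\sqrt{nL}$. Lemma 1 replaces $\sqrt n$ by $(nW)^{1/3}$ while keeping a polynomial dependence on $L$.

The proof combines two constraints. Conditioning can tilt the samples by a total relative entropy of only $L$. In addition, two independent conditioned runs of a small machine must often share a state. Each tilt at a shared state pushes their acceptance probabilities apart, although these probabilities agree at the end.

### 4.2 From one pass to many

The *transcript* of a test is $T=(S_{1,n},\dots,S_{k,n})$. Each value of $T$ can be verified in one pass by running the $k$ passes side by side, which takes $w^k$ states. A typical value may have probability as small as $w^{-k}$, so a bound that depended polynomially on this probability would give the wrong power of $w$. Lemma 1 charges only for the entropy of $T$.

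**Lemma 2 (Multi-pass covariance).** *Let $D$ be the decision of a deterministic $(n,w,k)$-test, and let $W=w^k$. If the samples are i.i.d. with any law $\nu$, then for every bounded measurable $\phi$,*
$$
\Big|\mathrm{Cov}\Big(D,\sum_{t=1}^n\phi(X_t)\Big)\Big|
\le (nW\log^2W)^{1/3}\|\phi\|_{L^3(\nu)}+2\|\phi\|_\infty\log W .
$$

Applying Lemma 2 along the line segment from $P$ to $Q$ gives our lower bound.

**Theorem 1 (Necessary condition).** *For every $P,Q$, if an $(n,w,k)$-test succeeds and $W=w^k$, then*
$$
n\,J(W\log^2W)\ge10^{-5}.
$$

Theorem 1 places no restriction on the number of passes, the sample space or the likelihood ratio.

## 5 Effective Use of Passes

To match Theorem 1, a test must obtain the benefit of $w^k$ states while holding only about $w$. We use two constructions, both built from *block routines*. A block routine starts in a fixed state and reads a block of consecutive samples once. On the last sample it emits an integer, which is a function of its state, that sample and the seed.

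**Dividing a counter among passes.** Each pass can compute a sum modulo a different prime. Storing all the residues would cost as much as storing the sum. However, a test needs only the approximate position of the sum, and this can be accumulated one residue at a time.

**Lemma 3 (Divided counter).** *Let $Z$ be the sum of the outputs of block routines that run on disjoint blocks with at most $v$ states each. Let $R\ge1$, and let $k,q\ge1$ be integers. There are a number $\lambda\in[\frac1{2R},\frac1R]$, depending only on $R$ and $k$, and a $k$-pass machine with*
$$
O\big(vqk\max\{R^{1/k},\,k\log 2k\}\big)
$$
*states, whose final state specifies a point of $\mathbb R/\mathbb Z$ within distance $\frac1{2q}$ of $\lambda Z$.*

**Amplifying weak evidence.** If the evidence is too weak for the available counter, we first strengthen it. An *$(\epsilon,\ell,v)$-coin* is a block routine that uses at most $\ell$ samples and $v$ states, and emits a sign with mean $0$ under $P$ and mean $\epsilon$ under $Q$. The next lemma is a version of the recursion in [5].

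**Lemma 4 (Amplification).** *Let $b\ge2$ be an integer with $b\epsilon\le1/4$. An $(\epsilon,\ell,v)$-coin can be converted into a $(b\epsilon,\,64b^3\ell,\,v+8b+1)$-coin.*

Every pass sees the same samples and seed, so it can recompute the amplified coins without having stored them. Feeding these coins to the divided counter gives our upper bound.

**Theorem 2 (Sufficient condition).** *For every $P,Q$, if $W\ge1$, $1\le k\le\log n$ and $n\,J(W)\ge400$, then there is a successful $(n,w,k)$-test with*
$$
\log w\le\frac{\log W}{k}+O\Big(\sqrt{\frac{\log n}{k}}+\log\log n\Big).
$$

## 6 The Impact of Passes on Memory

Theorems 1 and 2 involve the same function $J$, so we can compare different numbers of passes without computing it. Since $J(W)\le J(n)+n^{-2}$ for all $W$, the range of interest is $w^k\le n$.

**Theorem 3 (Exchange of passes and bits).** *Let $n\ge3$, $w^k\le n$ and $1\le k'\le\log n$. For every $P,Q$, if an $(n,w,k)$-test succeeds, then so does some $(Cn,w',k')$-test, where $C$ is a universal constant and*
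$$
k'\log w'\le k\log w+O\big(\sqrt{k'\log n}+k'\log\log n\big).
$$

The error term is $o(\log n)$ whenever $k'=o(\log n/\log\log n)$. Taking $k=1$ shows that extra passes divide the number of bits, up to this error, for every testing problem. Taking $k'=1$ shows that they never do more. In particular, the exponential saving in the pointer example of Section 1 cannot occur at the scale of $\log n$ bits in a test between two known distributions.

## 7 Examples

**The coin problem.** Let $P$ and $Q$ be the laws of signs with means $-\epsilon$ and $+\epsilon$. Then $|r|=\epsilon$ and $J(W)=\epsilon^2\min\{1,W\epsilon\}$.

**Proposition 1.** *If $400\epsilon^{-2}\le n\le\epsilon^{-3}$ and $1\le k\le\log n$, then*
$$
-O\Big(\frac{\log\log n}{k}\Big)\le\log w^*(n,k)-\frac1k\log\frac1{n\epsilon^3}\le O\Big(\sqrt{\frac{\log n}{k}}+\log\log n\Big).
$$

For any fixed $k$, the trade-off is therefore $nw^k=\epsilon^{-3+o(1)}$. The transition found in [5] stays at $\epsilon=n^{-1/3}$, and beyond it the number of bits is divided by $k$.

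**Majority.** The formulation in [3, 4] asks for the majority of $n$ fair signs. Here no amplification is needed, and the bounds are closer.

**Proposition 2.** *Fix $\eta\in(0,1/2)$. There are constants $c_\eta,C_\eta>0$ such that the following holds for all odd $n\ge3$ and all $k\ge1$. A $k$-pass machine with $w$ states that outputs the majority of $n$ independent fair signs with probability at least $1/2+\eta$ satisfies*
$$
w^k\ge c_\eta\sqrt n/\log^2n .
$$
*Conversely, such a machine exists with $w\le C_\eta k\max\{n^{1/(2k)},k\log2k\}$.*

Thus the $1/k$ dependence in [3] is correct for $k=o(\log n/\log\log n)$. In this range the memory is $(1+o(1))\frac{\log_2n}{2k}$ bits for every fixed advantage.

**Other distributions.** In the *Pareto family* with index $a\in(2,3)$, a sample is a pair $(V,\xi)$. Under both hypotheses $\mathbb P(V>y)=y^{-a}$ for $y\ge1$. Given $V$, the sign $\xi$ has mean $-\min\{\epsilon V,1\}$ under $P$ and $+\min\{\epsilon V,1\}$ under $Q$.

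**Proposition 3.** *Let $\epsilon=n^{-c}$ with $c$ fixed, and let $k=o(\log n/\log\log n)$. Then $\log w^*(n,k)=(\beta+o(1))(\log n)/k$, with $\beta$ as follows.*

| Pair | Order of $J(W)$ for $W\ge1$ | Range of $c$ | $\beta$ |
|---|---|---|---|
| Coins with means $\pm\epsilon$ | $\epsilon^2\min\{1,W\epsilon\}$ | $(1/3,1/2)$ | $3c-1$ |
| $\mathcal N(\pm\epsilon,1)$ | $\epsilon^2\min\{1,W\epsilon\}$ | $(1/3,1/2)$ | $3c-1$ |
| Pareto family | $\epsilon^2\min\{1,W\epsilon\}^{a-2}$ | $(1/a,1/2)$ | $(ac-1)/(a-2)$ |

All three pairs need $\Theta(\epsilon^{-2})$ samples with unlimited memory. The Pareto family needs less memory because it occasionally produces strong evidence.

## 8 Conclusion

We characterized the memory needed to test between two known distributions with several passes over the data. Up to a constant factor in samples and a factor $n^{o(1)}$ in states, a test with $k$ passes and $w$ states has the power of a one-pass test with $w^k$ states. We do not know whether the term $\sqrt{(\log n)/k}$ in Theorem 2 is necessary. Our results concern constant error probability, two simple hypotheses and a fixed sample order. The exchange rate for exponentially small error, composite hypotheses or reshuffled passes is left open.

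## Broader Impact

These results describe when rereading data can replace working memory, a question that arises on devices with large read-only storage and few writable registers. The lower bound applies to any implementation that fits our model. The constructions use a free clock, assume known distributions and have large constants, so further work would be needed to make them practical.

## A Notations

| Symbol | Meaning |
|---|---|
| $n,w,k$ | numbers of samples, states and passes |
| $S_{j,t}$ | state after sample $t$ of pass $j$ |
| $T,D$ | transcript and decision |
| $\mu,r$ | midpoint of $P$ and $Q$, and the density of $(Q-P)/2$ with respect to it |
| $J(W)$ | the divergence in Eqn. (1) |
| $w^*(n,k)$ | least number of states of a successful test |
| $\mathbb E[f;A]$ | $\mathbb E[f\mathbf 1_A]$ |
| $y_+$ | $\max\{y,0\}$ |

## B Derivations

Throughout this section, $0<\epsilon\le1$ and $W\ge1$.

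**Divergence of the Gaussian pair.** Here $r(x)=\tanh(\epsilon x)$. Since $|r(x)|\le\epsilon|x|$,
$$
J(W)\le\epsilon^2\min\{1,W\epsilon\}\,\mathbb E_\mu[X^2+|X|^3],
$$
and the last expectation is bounded uniformly in $\epsilon$. The set $\{|x|\ge1\}$ has $\mu$-probability at least $0.3$, and on it $|r|\ge\tanh\epsilon\ge\epsilon/2$. This gives a lower bound of the same order.

**Divergence of the Pareto family.** Here $|r|=\min\{\epsilon V,1\}$. Suppose $W\epsilon\le1$ and put $y=1/(W\epsilon)$. On $\{V\ge y\}$ we have $|r|\ge1/W$, so
$$
J(W)\ge W^{-2}y^{-a}=\epsilon^2(W\epsilon)^{a-2}.
$$
In the other direction,
$$
J(W)\le\epsilon^2\,\mathbb E[V^2;V\ge y]+W\epsilon^3\,\mathbb E[V^3;V<y]
\le\Big(\frac a{a-2}+\frac a{3-a}\Big)\epsilon^2(W\epsilon)^{a-2}.
$$
If $W\epsilon>1$, then $\epsilon^2\le J(W)\le\epsilon^2\,\mathbb EV^2$.

## C Proofs

### The proof of Lemma 1

Write the machine as $S_t=u_t(S_{t-1},X_t)$ with $S_0$ fixed, and let $\mathcal E=\{S_n\in A\}$. Define
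$$
h_n=\mathbf 1_A,\qquad h_{t-1}(s)=\int h_t(u_t(s,x))\,\nu(dx).
$$
Then $h_t(S_t)=\mathbb P(\mathcal E\mid X_1,\dots,X_t)$.

Call $z=(t,s)$, with $1\le t\le n$, a *node* if
$$
\omega_z:=\mathbb P(S_{t-1}=s\mid\mathcal E)>0 .
$$
There are at most $nW$ nodes, and $h_{t-1}(s)>0$ at each of them. Put
$$
\rho_z(x)=\frac{h_t(u_t(s,x))}{h_{t-1}(s)},\qquad
\delta_z=|\rho_z-1|,\qquad
\kappa_z=\int\rho_z\log\rho_z\,d\nu\ge0 .
$$
Each $\rho_z$ takes finitely many values, so all integrals below are finite.

By Bayes' rule, given $\mathcal E$ and any past leading to the node $z$, the sample $X_t$ has density $\rho_z$ with respect to $\nu$. Hence
$$
\mathbb E\Big[\sum_t\big(\phi(X_t)-\mathbb E_\nu\phi\big)\,\Big|\,\mathcal E\Big]=\sum_z\omega_z\int(\rho_z-1)\phi\,d\nu . \tag{2}
$$

*First, we bound the total tilt.* Under the conditional law, $V_t:=\log h_t(S_t)$ is finite, with $V_0=-L$ and $V_n=0$. At the node $z$ its increment is $\log\rho_z(X_t)$, which has mean $\kappa_z$. Therefore
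$$
\sum_z\omega_z\kappa_z=L. \tag{3}
$$
Taylor's theorem gives, for $y\ge0$,
$$
y\log y-y+1\ge\frac{(y-1)^2}{2\max\{1,y\}}\ge\frac14\min\{|y-1|,(y-1)^2\}.
$$
The second inequality follows by considering $y\le2$ and $y>2$ separately. Since $\int\rho_z\,d\nu=1$, Eqn. (3) yields
$$
\sum_z\omega_z\int\min\{\delta_z,\delta_z^2\}\,d\nu\le4L. \tag{4}
$$

*Second, we bound the tilt at frequently visited nodes.* Take two independent runs, each conditioned on $\mathcal E$, and let $G_t=|V_t-V'_t|$. Then $G_0=G_n=0$. Let $\mathcal F_{t-1}$ be their joint past, and let $z,z'$ be their nodes at time $t$. We claim that
$$
\mathbb E[G_t\mid\mathcal F_{t-1}]\ge G_{t-1}-\kappa_z-\kappa_{z'}+\mathbf 1\{z=z'\}\int\delta_z\,d\nu. \tag{5}
$$
If $z\ne z'$, Jensen's inequality bounds the left side below by $|V_{t-1}-V'_{t-1}+\kappa_z-\kappa_{z'}|$, which proves (5).

If $z=z'$, then $G_{t-1}=0$. The two increments $\xi,\xi'$ are conditionally i.i.d. with mean $\kappa_z\ge0$, so
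$$
\mathbb E|\xi-\xi'|\ge\mathbb E|\xi-\kappa_z|=2\,\mathbb E(\xi-\kappa_z)_+\ge2\,\mathbb E\xi_+-2\kappa_z .
$$
Using $y\log y\ge y-1$, we also have
$$
2\,\mathbb E\xi_+=2\int\rho_z(\log\rho_z)_+\,d\nu\ge2\int(\rho_z-1)_+\,d\nu=\int\delta_z\,d\nu .
$$
This proves (5) in the second case.

Both runs visit a given node $z$ with probability $\omega_z^2$. Taking expectations in (5), summing over $t$ and using (3), we obtain
$$
\sum_z\omega_z^2\int\delta_z\,d\nu\le2L. \tag{6}
$$

*Finally, we combine the two bounds.* By (4), the part of (2) where $\delta_z>1$ has absolute value at most $4L\|\phi\|_\infty$. On the remaining part, write
$$
\omega_z\delta_z|\phi|=(\omega_z^2\delta_z)^{1/3}\,(\omega_z\delta_z^2)^{1/3}\,(|\phi|^3)^{1/3}.
$$
Apply Hölder's inequality for the product of counting measure on the nodes and $\nu$, restricted to $\{\delta_z\le1\}$. By (6) and (4), this part is at most
$$
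(2L)^{1/3}(4L)^{1/3}\big(nW\|\phi\|_{L^3(\nu)}^3\big)^{1/3}=2(nWL^2)^{1/3}\|\phi\|_{L^3(\nu)}. \qquad\blacksquare
$$

### The proof of Lemma 2

Fix $g=(g_1,\dots,g_k)$. Consider the one-pass machine on $\{1,\dots,w\}^k$ that starts at $(1,g_1,\dots,g_{k-1})$ and updates coordinate $j$ by $u_{j,t}$. It ends at $g$ if and only if $T=g$. Indeed, its first coordinate reproduces the first pass, and whenever pass $j$ ends at $g_j$, coordinate $j+1$ reproduces pass $j+1$. Thus $\{T=g\}$ is recognized with $W$ states.

Let $\Phi=\sum_t(\phi(X_t)-\mathbb E_\nu\phi)$. For each $g$ of positive probability, put $\pi_g=\mathbb P(T=g)$ and $L_g=\log(1/\pi_g)$. Since $D$ is a function of $T$ and $\mathbb E\Phi=0$, Lemma 1 gives
$$
|\mathrm{Cov}(D,\Phi)|=\big|\mathbb E[(D-\tfrac12)\Phi]\big|
\le\sum_g\pi_g\Big((nWL_g^2)^{1/3}\|\phi\|_{L^3(\nu)}+2L_g\|\phi\|_\infty\Big).
$$
The transcript takes at most $W$ values, so $\sum_g\pi_gL_g\le\log W$. By concavity, $\sum_g\pi_gL_g^{2/3}\le(\log W)^{2/3}$. $\blacksquare$

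### The proof of Theorem 1

We may take the test to be deterministic. Put
$$
U=W\log^2W,\qquad \tau=\frac1{100U},\qquad x=nJ(U).
$$
Since $W\ge2$, we have $\tau\le1/2$. The definition of $J$ gives
$$
\mathbb E_\mu[r^2;|r|>\tau]\le100J(U),\qquad \mathbb E_\mu[|r|^3;|r|\le\tau]\le J(U)/U. \tag{7}
$$

For $\theta\in[-1,1]$, let $d\nu_\theta=(1+\theta r)\,d\mu$ and $F(\theta)=\nu_\theta^n(D=1)$. Then $F$ is a polynomial, and success means $F(1)-F(-1)\ge1/3$. For $|\theta|<1$, the score $\sigma=r/(1+\theta r)$ is bounded and has mean zero under $\nu_\theta$. Differentiating the product density gives
$$
F'(\theta)=\mathrm{Cov}_\theta\Big(D,\sum_t\sigma(X_t)\Big).
$$
Split $\sigma=\phi+\psi$, where $\phi=\sigma\mathbf 1\{|r|\le\tau\}$.

For the first part, $\|\phi\|_\infty\le2\tau$, and by (7),
$$
\|\phi\|_{L^3(\nu_\theta)}^3=\mathbb E_\mu\Big[\frac{|r|^3}{(1+\theta r)^2};|r|\le\tau\Big]\le\frac{4J(U)}U .
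$$
By Lemma 2, its contribution to $|F'(\theta)|$ is at most $(4x)^{1/3}+4\tau\log W$.

For the second part, (7) gives $\mathbb E_{\nu_\theta}\psi^2\le100J(U)/(1-|\theta|)$. By the Cauchy–Schwarz inequality and $\mathrm{Var}(D)\le1/4$, its contribution is at most $5\sqrt{x/(1-|\theta|)}$.

Integrating over $\theta\in(-1,1)$, we find
$$
\frac13\le2(4x)^{1/3}+20\sqrt x+\frac{0.08}{W\log W}.
$$
The last term is below $0.06$. If $x<10^{-5}$, each of the other two is below $0.07$, a contradiction. $\blacksquare$

### The proof of Lemma 3

By Chebyshev's estimates, for all $y\ge2$ the interval $(y,2y]$ contains at least $c_0y/\log y$ primes, where $c_0>0$ is universal. Take $y=\max\{R^{1/k},C_0k\log2k\}$ with $C_0$ a sufficiently large constant. Choose distinct primes $m_1,\dots,m_k\in(y,2y]$. Their product $M$ is at least $R$, so
$$
\lambda:=\frac{\lfloor M/R\rfloor}M\in\Big[\frac1{2R},\frac1R\Big].
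$$
The integers $M/m_1,\dots,M/m_k$ have greatest common divisor $1$. Hence there are integers $c_j$ with $\lambda=\sum_jc_j/m_j$, and
$$
\lambda Z\equiv\sum_{j=1}^k\frac{c_j\,(Z\bmod m_j)}{m_j}\pmod 1. \tag{8}
$$

The machine stores the state of the current block routine, a residue, and an accumulator in $(\frac1{qk}\mathbb Z)/\mathbb Z$ that is initially zero. In pass $j$ it runs the block routines and sums their outputs modulo $m_j$. These outputs are the same in every pass, because the samples and seed are the same.

On the last sample of the last block, the machine rounds the $j$-th term of (8) to the nearest multiple of $1/(qk)$. It adds this to the accumulator and clears the residue. Samples outside the blocks are ignored.

The total rounding error is at most $1/(2q)$, and the number of states is at most $v\cdot2y\cdot qk$. $\blacksquare$

### The proof of Lemma 4

We first note that a coin's mean can be *diluted* to any smaller nonnegative value without extra states or samples. With a suitable probability, replace its output by a fair sign from the seed.

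Put $a=4b$. Consider a walk that starts at $0$, takes independent copies of the given coin as steps, and stops on reaching $\pm a$ or after $a^2$ steps. Let $K$ be the number of steps taken and $Z_i$ the position after $i$ steps. Using the seed, emit a sign with conditional mean $Z_K/a$.

Under $P$ this sign has mean zero. Under $Q$, Wald's identity gives $\mathbb EZ_K=\epsilon\,\mathbb EK$. Since $a\epsilon\le1$,
$$
\mathbb EZ_K^2=\mathbb E\sum_{i=1}^K(1+2\epsilon Z_{i-1})\le3\,\mathbb EK .
$$
The stopping rule ensures $Z_K^2+K\ge a^2$, so $\mathbb EK\ge a^2/4$. The output therefore has mean at least $a\epsilon/4=b\epsilon$, and we dilute it to $b\epsilon$.

It remains to implement the walk. Reserve a slot of $\ell$ fresh samples, with fresh seed, for every pair $(i,z)$ such that
$$
1\le i\le a^2,\qquad |z|<a,\qquad z\equiv i-1\pmod2 .
$$
Order the slots by increasing $i$. There are at most $a^3=64b^3$ of them.

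Between slots, the machine stores the position of the walk. During slot $(i,z)$, it keeps that position unchanged unless it equals $z$. In that case it uses its memory only to run the given coin, and at the end of the slot it stores $z$ plus the output. It need not remember $z$ meanwhile, because the clock determines it.

A step changes the parity of the position, so an unabsorbed walk uses exactly one slot for each $i$. That slot is independent of everything before it. The machine thus simulates the walk, using $2a+1$ states for positions and $v$ states for the given coin. $\blacksquare$

### The proof of Theorem 2

Since $J\le1$, we have $n\ge400$. Set
$$
b=\big\lceil e^{\sqrt{(\log n)/k}}\big\rceil,\qquad
\Lambda=\lceil\log_2n\rceil,\qquad
\Gamma=10^5\Lambda\cdot64^{\log n/\log b},\qquad
\tau=\frac1{\Gamma W}.
$$
We will construct a sum $Z$ of outputs of block routines, using at most $n$ samples in total. Its mean gap $\Delta=\mathbb E_QZ-\mathbb E_PZ$ and the number $v$ of states per routine will satisfy
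$$
\mathrm{Var}_PZ,\ \mathrm{Var}_QZ\le\frac{\Delta^2}{192},\qquad
1\le\Delta\le\frac{770\,b}\tau,\qquad v=O(b\log n). \tag{9}
$$

By the definition of $J$,
$$
\frac{400}n\le J(W)\le\mathbb E_\mu[r^2;|r|\ge\tau]+W\,\mathbb E_\mu\big[|r|^3;\tfrac1n<|r|<\tau\big]+\frac1{n^2}.
$$
Hence the first term on the right is at least $384/n$, or the second is at least $1/n$.

*Case 1: $I:=\mathbb E_\mu[r^2;|r|\ge\tau]\ge384/n$.* Let $Y=\mathrm{sgn}(r)\lfloor|r|/\tau\rfloor$, which is the output of a block routine with one sample and one state. It vanishes when $|r|<\tau$. Otherwise $|r|/(2\tau)\le|Y|\le|r|/\tau$. Therefore
$$
\mathbb E_QY-\mathbb E_PY=2\,\mathbb E_\mu[rY]\in\Big[\frac I\tau,\frac{2I}\tau\Big],\qquad
\mathbb E_PY^2,\ \mathbb E_QY^2\le\frac{2I}{\tau^2}.
$$
Let $Z$ be the sum of $Y$ over the first $N=\lceil384/I\rceil\le n$ samples. Then $384\le NI\le385$, so $384/\tau\le\Delta\le770/\tau$. Each variance is at most
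$$
\frac{2NI}{\tau^2}\le\frac{2\Delta^2}{NI}\le\frac{\Delta^2}{192}.
$$
This proves (9).

*Case 2: $W\,\mathbb E_\mu[|r|^3;1/n<|r|<\tau]\ge1/n$.* Cover $(1/n,\tau)$ by at most $\Lambda$ intervals $(\epsilon,2\epsilon]$ with $1/n\le\epsilon<\tau$, and separate the two signs of $r$. After exchanging $P$ and $Q$ if necessary, one of the sets $B=\{\epsilon<r\le2\epsilon\}$ satisfies
$$
\epsilon^3\mu(B)\ge\frac1{16\Lambda nW}. \tag{10}
$$
Write $p_0=P(B)$ and $p_1=Q(B)$. Since $\epsilon<1/4$, we have $p_0\ge\mu(B)/2$. Also $p_1-p_0\ge2\epsilon\mu(B)\ge2\epsilon p_0$.

We first make a coin from $B$. Let $\ell_0=\lceil1/p_0\rceil\le4/\mu(B)$. Because $(1-p_0)^{\ell_0}\le1/e$, there is $\alpha\in(0,1)$ with $(1-\alpha p_0)^{\ell_0}=1/2$. The union bound gives $\alpha p_0\ell_0\ge1/2$.

Use the seed to mark each of $\ell_0$ positions independently with probability $\alpha$. Emit $+1$ if some marked sample lies in $B$, and $-1$ otherwise. This takes two states and has mean zero under $P$. Under $Q$, the probability of $-1$ is
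$$
(1-\alpha p_1)^{\ell_0}\le(1-\alpha p_0)^{\ell_0}\big(1-\alpha(p_1-p_0)\big)^{\ell_0}\le\tfrac12e^{-\epsilon}.
$$
So the mean under $Q$ is at least $1-e^{-\epsilon}\ge\epsilon/2$. Dilution gives an $(\epsilon/2,\ell_0,2)$-coin.

Next, let $d\ge0$ be the largest integer such that $\epsilon_d:=b^d\epsilon/2\le\tau$. Then $\epsilon_d>\tau/b$. Moreover $b^d\le2n\tau\le n$, so $d\le\log n/\log b$. Since $\tau\le1/4$, Lemma 4 applies $d$ times. It gives an $(\epsilon_d,\ell_d,v)$-coin with
$$
\ell_d=64^d\Big(\frac{2\epsilon_d}\epsilon\Big)^3\ell_0,\qquad v=2+d(8b+1).
$$

Let $Z$ be the sum of $N=\lceil192/\epsilon_d^2\rceil\le193/\epsilon_d^2$ independent copies of this coin. By (10), the number of samples used is at most
$$
N\ell_d\le\frac{193\cdot32\cdot64^d\,\epsilon_d}{\epsilon^3\mu(B)}\le193\cdot512\cdot\Lambda\,64^d\,W\tau\,n\le n .
$$
Here $\Delta=N\epsilon_d\in[192,\,193b/\tau]$, and both variances are at most $N\le\Delta^2/192$. This again proves (9).

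*Finally, we make the decision.* Apply Lemma 3 with $R=2\Delta$ and $q=16$. Since $\lambda\Delta\in[1/4,1/2]$, the points $\lambda\,\mathbb E_PZ$ and $\lambda\,\mathbb E_QZ$ are at least $1/4$ apart in $\mathbb R/\mathbb Z$. The test chooses the hypothesis whose point is closer to its estimate of $\lambda Z$.

Under either hypothesis, Chebyshev's inequality gives $|Z-\mathbb EZ|\le\Delta/8$ with probability at least $2/3$. On this event the estimate is within $\frac1{16}+\frac1{32}<\frac18$ of the correct point. Thus the test succeeds.

By Lemma 3, Eqn. (9) and $k\le\log n$,
$$
\log w\le\frac{\log W}k+\frac{\log\Gamma}k+O(\log b+\log\log n).
$$
Our choice of $b$ gives $\log b=O(\sqrt{(\log n)/k})$ and $(\log\Gamma)/k=O(\sqrt{(\log n)/k}+\log\log n)$. $\blacksquare$

### The proof of Theorem 3

Let $U=w^k\log^2n\ge1$. Since $w^k\le n$ and $J$ is non-decreasing, Theorem 1 gives $nJ(U)\ge10^{-5}$. With $C=4\cdot10^7$, we have $Cn\,J(U)\ge400$. Apply Theorem 2 with $Cn$ samples, $k'$ passes and $W=U$. Multiplying its bound by $k'$ and using $\log U=k\log w+2\log\log n$ gives the claim. $\blacksquare$

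### The proof of Proposition 1

For the upper bound, take $W=400/(n\epsilon^3)$. The assumptions give $W\ge1$ and $W\epsilon\le1$, so $nJ(W)=400$ and Theorem 2 applies.

For the lower bound, let $W=w^k$ for a successful test. Since $1/(n\epsilon^3)\le\sqrt n$, we may assume $W\le n$. Theorem 1 then gives $n\epsilon^3W\log^2n\ge10^{-5}$. Take logarithms and divide by $k$. $\blacksquare$

### The proof of Proposition 2

Let $Z=\sum_tX_t$, and identify the answer "$Z>0$" with $D=1$.

*First, we prove the lower bound.* If it fails, there is a sequence of deterministic machines, each correct with probability at least $1/2+\eta$, for which $W=w^k$ satisfies $W\log^2n/\sqrt n\to0$. Along this sequence $n\to\infty$ and $W\log^2W=o(\sqrt n)$.

Let $F_n(\theta)$ be the probability of $D=1$ when the signs have mean $\theta$. By Lemma 2, uniformly for $|\theta|\le1/2$,
$$
|F_n'(\theta)|=\frac{|\mathrm{Cov}_\theta(D,Z)|}{1-\theta^2}=o(\sqrt n).
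$$
Hence $F_n(u/\sqrt n)-F_n(0)\to0$ for each fixed $u\in\mathbb R$.

Pass to a subsequence on which, for fair signs, $(D,Z/\sqrt n)$ converges in law to a pair $(D_\infty,G)$. The variable $G$ is standard normal. For $\theta=u/\sqrt n$, the likelihood ratio
$$
(1-\theta^2)^{n/2}\exp(Z\,\mathrm{artanh}\,\theta)
$$
converges jointly with this pair to $e^{uG-u^2/2}$. Its second moment is $(1+u^2/n)^n\le e^{u^2}$, so it is uniformly integrable. It follows that
$$
\mathbb E[D_\infty e^{uG}]=e^{u^2/2}\,\mathbb ED_\infty\qquad\text{for all }u\in\mathbb R .
$$
By uniqueness of moment generating functions, $D_\infty$ is independent of $G$. Since $\mathbb P(G=0)=0$, the probability of a correct answer tends to $1/2$, a contradiction.

*Second, we prove the upper bound.* By the central limit theorem, there are $A\ge1$ and an integer $q\ge3$, depending only on $\eta$, such that $R=A\sqrt n$ satisfies
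$$
\mathbb P(R/q<|Z|\le R/4)\ge1/2+\eta
$$
for all large $n$. Apply Lemma 3 with these $R,q$ and with $v=1$. On the displayed event, $\frac1{2q}<|\lambda Z|\le\frac14$. The estimate of $\lambda Z$, represented in $(-1/2,1/2]$, therefore has the sign of $Z$. The finitely many remaining values of $n$ are handled by an exact counter, after enlarging $C_\eta$. $\blacksquare$

### The proof of Proposition 3

By Appendix B, each pair has $J(W)=\Theta(\epsilon^2\min\{1,W\epsilon\}^\gamma)$ for $W\ge1$, with $\gamma=1$ or $\gamma=a-2$. The constants may depend on $a$. In every row,
$$
\beta=\frac{(2+\gamma)c-1}\gamma\in(0,c).
$$
For a successful test, Theorem 1 gives $w^k\log^2(w^k)=\Omega(n^\beta)$, so $k\log w\ge(\beta-o(1))\log n$.

Conversely, take $W=C_1n^\beta$ with $C_1$ a sufficiently large constant. For large $n$ we have $W\epsilon\le1$ and $nJ(W)\ge400$. Theorem 2 gives a successful test with
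$$
k\log w\le\beta\log n+O\big(\sqrt{k\log n}+k\log\log n\big)=(\beta+o(1))\log n. \qquad\blacksquare
$$
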